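# Sharp Worst-Case Intensities for Homogenizing a Spatial Point Pattern Without Changing Its Pair Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The thinned block bootstrap of Guan and Loh (2007) makes a second-order reweighted stationary point process homogeneous by thinning it down to its smallest intensity. This preserves the pair correlation function (PCF) but can discard most of the events. We ask whether a denser homogeneous process with the same PCF must exist, and show that the minimum is optimal in the worst case. Take any positive continuous intensity on the closure of a bounded open planar set, and any $\epsilon>0$. There is a Poisson cluster process with this intensity whose smooth isotropic PCF is shared by no homogeneous point process of intensity above the minimum plus $\epsilon$. We then consider positive, nonconstant, periodic and pixelwise constant intensities on the whole plane. For Poisson cluster processes with at most $K$ events per cluster, the guaranteed gain over the minimum has exact order $K^{-1/2}$, and an antithetic thinning attains this order. If the events may carry weights, the sharp guarantee rises to the harmonic mean of the intensity.

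KEY WORDS: Inhomogeneous Spatial Point Process, Pair Correlation Function, Realizability, Thinning.

## 1 Introduction

Many tools for spatial point patterns require homogeneity, while the intensity of an observed pattern usually varies with the environment. The standard bridge between the two settings is second-order reweighted stationarity (Baddeley *et al.*, 2000). A process $N$ with first-order intensity function (FOIF) $\lambda$ is second-order reweighted stationary (SORWS) if its second-order intensity has the form

$$\lambda_2(x,y)=\lambda(x)\lambda(y)g(x-y), \tag{1}$$

where $g$ is the pair correlation function (PCF). Guan and Loh (2007) based a variance estimator on this assumption. They keep an event at $x$ with probability $\min\lambda/\lambda(x)$, obtain a second-order stationary (SOS) process with the same PCF, and resample its blocks. In their simulations only 30–40% of the events survive. One small patch of poor habitat can make this fraction as small as we please.

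The loss enters their method as noise. If $\Psi$ has constant intensity $\rho$ and PCF $g$, then

$$\operatorname{Var}\Big\{\frac1\rho\sum_{x\in\Psi}f(x)\Big\}=\iint f(x)f(y)\{g(x-y)-1\}\,dx\,dy+\frac1\rho\int f(x)^2\,dx. \tag{2}$$

The first term on the right is the quantity of interest, and the second has to be subtracted. It is therefore natural to ask how large $\rho$ can be. *If $g$ is the PCF of a process with FOIF $\lambda$, at what constant intensity is a process with the same PCF guaranteed to exist?* We allow any construction. Events may be deleted dependently, moved or added, and $g$ may be known.

There are good reasons to expect much more than $\min\lambda$. For a Cox process, which covers the models simulated by Guan and Loh, every intensity is possible. For a thinned stationary process, the largest value of $\lambda$ is possible. For any SORWS process with a periodic FOIF, the usual positive definiteness condition holds up to the harmonic mean of $\lambda$ (Section 4), and this mean hardly notices a sufficiently small patch.

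In this paper we show that the answer is nevertheless the minimum. Theorem 1 proves this for continuous or pixelwise constant FOIFs on a bounded window. It holds even among Poisson cluster processes with bounded clusters and smooth isotropic PCFs. Theorems 2 and 3 quantify the role of clustering on the whole plane. For a nonconstant, periodic, pixelwise constant FOIF and clusters of at most $K$ events, the minimum can always be exceeded by a multiple of $K^{-1/2}$, and in general by no more. Theorem 4 shows that for such FOIFs the harmonic mean is the exact answer once events may have unequal weights.

The main difficulty is that only two moments of the homogeneous process are prescribed. We must build a PCF that constrains every process having it, whatever its higher-order structure. Our PCF forces each cluster to be sparse in at least one of its parts, without saying which. An inhomogeneous process can place the sparse part in poor habitat. In a homogeneous process the second moments force the parts to be balanced, so all of them must be sparse.

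We close the introduction with related work. Guan (2009) and Coeurjolly and Guan (2014) gave variance estimators that avoid thinning; they do not construct a homogeneous process. Whether a given pair $(\rho,g)$ belongs to a point process is the realizability problem. Kuna *et al.* (2007) studied the largest realizable intensity and gave sufficient conditions at low intensity, including inhomogeneous ones. Kuna *et al.* (2011) and Lachièze-Rey and Molchanov (2015) characterized realizability through positivity on infinite families of test functions. These results do not say how much homogeneous intensity follows from the existence of an inhomogeneous realization. The only general answer we know of in print is the thinning bound.

Two of our tools are borrowed. The labelling in Lemma 1 is the construction that Hodkinson and Otto (2003) used to control cliques in finite model theory. Lemma 2 is a version of the results of Boutin and Kemper (2004) and Gkioulekas *et al.* (2020) on recovering generic configurations from unlabelled distances. We prove both in the form we need.

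## 2 Notation and Preliminaries

We write $|B|$ for the area of a planar set or the size of a finite set, and $\|x\|$ for Euclidean length. A PCF is always an even, locally integrable function satisfying (1), and we put $c=g-1$. For $D\subset\mathbb R^2$, define

$$\rho^*(g;D)=\sup\{\rho:\text{ some point process on } D \text{ has constant intensity }\rho\text{ and PCF } g\}.$$

No mixing or strict stationarity is required of this process. Independent thinning preserves the PCF. Hence every level below $\rho^*$ is attained, and the PCF of a process with FOIF $\lambda$ satisfies

$$\rho^*(g;D)\ge \inf_D\lambda. \tag{3}$$

A *$K$-cluster process* is the union of a Poisson process of finite sets, each having at most $K$ points. Let $Q$ be the intensity measure of these sets. The union has FOIF $\lambda$ and PCF $1+c$ exactly when

$$\int\sum_{x\in C}\delta_x\,Q(dC)=\lambda(x)\,dx,\qquad \int\sum_{x,y\in C,\;x\ne y}\delta_{(x,y)}\,Q(dC)=\lambda(x)\lambda(y)c(x-y)\,dx\,dy. \tag{4}$$

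We call the process *regular* if its clusters have bounded diameter and $c$ is isotropic, infinitely differentiable and compactly supported. A regular process has a finite dependence range. If its FOIF is bounded, it satisfies the mixing and cumulant conditions of Guan and Loh (2007).

A FOIF is *periodic* if it is invariant under a full lattice of translations. It is *pixelwise constant* if it is constant on each cell of a square grid.

## 3 Homogenization by Point Processes

### 3.1 Optimality of Thinning

Our first result concerns a bounded observation window.

**Theorem 1.** *Let $D$ be the closure of a bounded open set. Let $\lambda\ge0$ be bounded and measurable on $D$, and suppose that $\lambda\le b$ on some disc in $D$, where $b>0$. For every $\epsilon>0$ there are an integer $K$ and a regular SORWS $K$-cluster process on $D$ with FOIF $\lambda$ whose PCF satisfies*

$$\rho^*(g;D)\le b+\epsilon .$$

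*Proof.* The construction is in Appendix A and the bound is in Appendix B. □

If $\lambda$ is positive and continuous, any $b>\min_D\lambda$ is allowed. Thus (3) cannot be improved for any such FOIF. The same is true for a pixelwise constant FOIF on a union of pixels. In the worst case, the poorest pixel alone determines how dense a homogeneous version can be.

The clusters in Theorem 1 may be very large. On the whole plane we can bound the gain in terms of their size.

**Theorem 2.** *Let $\lambda\ge 0$ be bounded and measurable on $\mathbb R^2$. Suppose that, for some $b,r,R>0$, every disc of radius $R$ contains a disc of radius $2r$ on which $\lambda\le b$. There is a constant $C$ such that, for every sufficiently large $K$, some regular SORWS $K$-cluster process with FOIF $\lambda$ has a PCF satisfying*

$$\rho^*(g;\mathbb R^2)\le b+CK^{-1/2}.$$

*Proof.* This is given in Appendix C. □

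### 3.2 An Antithetic Thinning Procedure

We now show that a gain of order $K^{-1/2}$ is available. Suppose that $\lambda\ge b>0$ everywhere and that $\lambda\ge b'>b$ on a measurable set $E$.

An obvious attempt is to thin to the intensity $b+\eta1_E$ and then translate each cluster at random. This multiplies $c(x-y)$ by the spatial average of

$$\{b+\eta1_E(x)\}\{b+\eta1_E(y)\}.$$

The average of the term $\eta^21_E(x)1_E(y)$ depends on $x-y$, so the PCF is distorted. We cancel this term by giving the thinning decisions in $E$ a small negative correlation. Put

$$\eta=K^{-1/2}\min\{b,(b'-b)/2\},$$

and proceed as follows.

1. Thin independently to the intensity that equals $b'$ on $E$ and $b$ elsewhere.
2. In each cluster, keep all events outside $E$. Keep each event in $E$ with probability $(b+\eta)/b'$, in such a way that any two of these decisions have covariance $-(\eta/b')^2$.
3. Average the resulting cluster measure over translations, and reduce the rate of clusters by a suitable constant factor.

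Step 2 is carried out by matching the events at random and making antithetic decisions within pairs.

**Theorem 3.** *Let $g$ be the PCF of a SORWS $K$-cluster process on $\mathbb R^2$ whose FOIF satisfies the bounds above. Suppose that $|E\cap A_n|/|A_n|\to\theta>0$ for some squares $A_n$ with $|A_n|\to\infty$. Then there is a strictly stationary $K$-cluster process with PCF $g$ and intensity*

$$\rho=b+\frac{b\eta\theta}{b+\eta\theta}\ \ge\ b+\frac{\eta\theta}{2}.$$

*Proof.* This is given in Appendix D. □

Let $\Gamma_K(\lambda)$ be the infimum of $\rho^*(g;\mathbb R^2)$ over the PCFs of all SORWS $K$-cluster processes with FOIF $\lambda$. This is the intensity that can be guaranteed for the class. Theorems 2 and 3 give the following at once.

**Corollary 1.** *Let $\lambda$ be positive, periodic and nonconstant. If $\lambda$ is pixelwise constant, there are $0<C_1<C_2<\infty$ such that, for all large $K$,*

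$$C_1K^{-1/2}\le\Gamma_K(\lambda)-\min\lambda\le C_2K^{-1/2}.$$

*If $\lambda$ is continuous, then $\Gamma_K(\lambda)>\min\lambda$ for every $K$, and $\Gamma_K(\lambda)\to\min\lambda$.*

## 4 Homogenization with Weights

Formula (2) involves $\Psi$ only through the random measure that gives each event the weight $1/\rho$. We call a random measure $M$ a *weighted version of $g$ at level $\rho$* if its mean is Lebesgue measure and $\operatorname{Var}(\int f\,dM)$ equals the right side of (2) for all bounded $f$ with bounded support. For a periodic FOIF with period cell $P$, the harmonic mean is

$$\lambda_H=\Big\{\frac1{|P|}\int_P\frac{dx}{\lambda(x)}\Big\}^{-1}.$$

**Theorem 4.** *Let $\lambda$ be periodic, continuous almost everywhere, and bounded away from zero and infinity.*

*(a) The PCF of every SORWS process with FOIF $\lambda$ has a weighted version at level $\lambda_H$.*

*(b) For every $\rho>\lambda_H$ there is a SORWS $K$-cluster process with FOIF $\lambda$, for some $K$, whose PCF has no weighted version at level $\rho$.*

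*(c) Let $g$ be as in (a), and divide the plane into squares $B_z$ of area $A\ge1/\lambda_H$. There is a point process $\Psi$ of constant intensity $\rho=\lambda_H-1/(2A)$ that satisfies (2) for all $f$ with bounded support that are constant on each $B_z$.*

*Proof.* This is given in Appendix E. □

Part (a) is a direct use of the reweighted measure of Baddeley *et al.* (2000), and part (b) shows that it cannot be bettered. By part (c), if the PCF need only be matched on quadrats, an unweighted pattern comes within half an event per quadrat of the harmonic mean.

## 5 An Example

Consider a periodic landscape in which $\lambda=1000$ on 99 pixels out of every 100, and $\lambda=100$ on the remaining one. The average intensity is 991. Table 1 lists the levels given by our results.

| Requirement | Guaranteed level |
|---|---|
| Point process, exact PCF, any SORWS input | 100 (sharp) |
| Point process, exact PCF, 25-cluster input | at least 116 |
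| Point process, PCF matched on quadrats of area 0.01 | at least 867 |
| Weighted events, exact PCF | 917.4 (sharp) |

Table 1: Homogeneous levels available in the two-habitat example.

The example also shows why the classical necessary conditions for realizability (Kuna *et al.*, 2007, Section 2) cannot prove Theorem 2. Our PCFs satisfy $g\ge1$, so they meet the nonnegativity and Yamada conditions at every intensity. By Theorem 4(a) they meet the positive definiteness condition up to intensity 917. Yet for large $K$ they are not realizable at intensity 101.

Several limits of these results should be noted. They concern existence in the worst case, and say nothing directly about the mean squared error of a bootstrap. The extremal PCFs have many narrow peaks and are far from the usual parametric families. The procedure of Section 3.2 uses cluster membership, which is normally unobserved. We have not determined the rate in Corollary 1 at a smooth minimum. Nor do we know whether Theorems 1 and 2 persist when the thinned process is required to be strictly stationary.

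## Appendix A: The Basic Construction

The inputs are numbers $0<b<\Lambda$ and $r>0$, a measurable function $0\le\lambda\le\Lambda$ on $\mathbb R^2$, base points $v_1,\dots,v_k$, and an integer $T\ge2$. Put

$$t=1+\lceil (T-1)b/\Lambda\rceil,\qquad p=\frac{t-1}{T-1}.$$

Then $2\le t\le T$, $t\le Tb/\Lambda+2$ and $b/\Lambda\le p\le1$. Let $Z$ be the closed set of points $z$ such that $\lambda\le b$ on the open disc of radius $r$ about $z$. The letter $\tau$ always denotes an isometry of the plane.

### A.1 Labels

Take $k$ groups of $T$ abstract *sites*, group $a$ being attached to $v_a$. A set of sites is *good* if, for some $\tau$, it has at most $t$ sites in every group $a$ with $\tau v_a\in Z$. Otherwise it is *bad*. Subsets of good sets are good, and so are sets of at most two sites.

A *labelled site* is a site $s$ together with a value $\chi(U)\in\{1,\dots,|U|-1\}$ for every bad set $U$ containing $s$. Let $I$ be the finite set of labelled sites. We call $(s,\chi)$ and $(s',\chi')$ *compatible* if $s\ne s'$ and $\chi(U)\neq\chi'(U)$ for every bad $U$ containing both.

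**Lemma 1.** *(a) The sites of a pairwise compatible subset of $I$ form a good set.*

*(b) Every good set $S$ has a random, pairwise compatible labelling such that the joint law of the labels of any two of its sites does not depend on $S$.*

*Proof.* If the sites in (a) formed a bad set $U$, their values $\chi(U)$ would be $|U|$ distinct members of $\{1,\dots,|U|-1\}$.

For (b), no bad $U$ is contained in $S$, so $|S\cap U|\le|U|-1$. Independently for each bad $U$, assign the values $\chi(U)$ by a uniformly random injection from $S\cap U$ to $\{1,\dots,|U|-1\}$. The restriction of a uniform injection to a subset is again a uniform injection. □

### A.2 The template

For each $i\in I$ choose a point $x_i$ within $r/3$ of the base point of its group. Make the $2|I|$ coordinates algebraically independent over the rationals. We call these points the *template*. No three are collinear, and distinct unordered pairs have distinct distances.

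Two points of the plane are *$\delta$-linked* if their distance is within $\delta$ of $\|x_i-x_j\|$ for some $i\ne j$.

**Lemma 2.** *(a) If $y_1,\dots,y_m$ are pairwise $0$-linked and $m\ge5$, then $y_a=\tau x_{i_a}$ for some $\tau$ and distinct $i_1,\dots,i_m$.*

*(b) Given $\gamma>0$, the following holds for all small $\delta>0$. For any five pairwise $\delta$-linked points there is a $\tau$ such that every point $\delta$-linked to all five lies within $\gamma$ of some $\tau x_i$.*

*Proof.* (a) Let $e(a,a')$ be the unique edge of the complete graph on $I$ whose length is $\|y_a-y_{a'}\|$. We first claim that the six pairs from any four indices are mapped onto the six edges of a complete graph $K_4$.

Let $F$ be their image, and suppose it is not a $K_4$. A graph with minimum degree at least three and at most six edges is a $K_4$. So every nonempty subset of $F$ has a vertex of degree one or two.

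It follows that the squared lengths of the edges in $F$, as functions of the coordinates, have linearly independent gradients at the template. Indeed, the support of a linear relation would have a vertex at which one nonzero vector, or two nonparallel vectors, sum to zero. These squared lengths therefore fill an open subset of $\mathbb R^F$ as the template varies.

The six squared distances among four planar points annihilate the Cayley–Menger determinant, an integer polynomial proportional to the squared volume of their tetrahedron. Identify its variables according to $e$, to obtain a polynomial on $\mathbb R^F$. It vanishes at the squared lengths of the template. By algebraic independence it vanishes for every choice of coordinates, and so it is identically zero. But its value at $(1,\dots,1)$ is nonzero, since a regular tetrahedron has positive volume. This proves the claim.

Any two pairs lie in a common quadruple, so $e$ is injective. Since $m\ge5$, each triple is the intersection of two quadruples. Its three edges are then the common edges of two copies of $K_4$, and hence form a triangle.

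For fixed $a$, the $m-1\ge4$ edges $e(a,a')$ thus meet pairwise, so they have a common vertex $i_a$. If $i_a=i_{a'}$ with $a\neq a'$, all three edges of a triangle would contain this vertex, which is impossible. Hence $e(a,a')=\{i_a,i_{a'}\}$. The two configurations have the same distances and are congruent.

(b) Suppose the statement fails along a sequence $\delta\to0$. Translate the first of the five points to the origin and pass to a subsequence along which all five converge. By (a) the limits have the form $\tau x_{i_a}$.

Failure for this $\tau$ gives, along a further subsequence, a limit point $y$ that is $0$-linked to the five limits and at distance at least $\gamma$ from every $\tau x_i$. Apply (a) to these six points, obtaining an isometry $\tau'$. Distances identify pairs, so the first five indices are again $i_1,\dots,i_5$. Then $\tau'$ and $\tau$ agree at three noncollinear points and are equal. This puts $y$ in the image of the template under $\tau$, a contradiction. □

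Let $\mathcal D=\{\|x_i-x_j\|:i,j\in I\}$, which contains $0$. Fix $\gamma\le r/3$ so small that:

- distinct members of $\mathcal D$ differ by more than $4\gamma$;
- the vectors with length within $2\gamma$ of $\mathcal D$ cover an area of at most $1/|I|$.

Then fix $\delta\le\gamma$ as in Lemma 2(b), and write *linked* for $\delta$-linked.

### A.3 The inhomogeneous process

**Lemma 3.** *There is a regular $kT$-cluster process with FOIF $\lambda$ and PCF $g=1+\sum_{a,a'}c_{aa'}$. Here $c_{aa'}$ is*

$$\frac{T-1\{a=a'\}}{k\Lambda} \tag{5}$$

*times the probability density of $\sigma(x_i-x_j)+\zeta$. In this expression $\sigma$ is a uniform orthogonal matrix, $(i,j)$ is a random compatible pair from groups $a$ and $a'$, and $\|\zeta\|\le\delta$.*

*Proof.* Generate isometries $\tau x=\sigma x+u$ from a Poisson process of intensity $\kappa\,du\,d\sigma$, where $\kappa=\Lambda/(kT)$. For each $\tau$, form a cluster in three steps.

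First select sites, independently across groups. If $\tau v_a\notin Z$, select all of group $a$ and put $p_a=1$. If $\tau v_a\in Z$, put $p_a=p$, and select a uniform $t$-subset with probability $Tp/t$ and nothing otherwise. This is possible because $Tp=t-1+p\le t$. In the second case one site is selected with probability $p$, and two given sites with probability

$$\frac{Tp}{t}\cdot\frac{t(t-1)}{T(T-1)}=p^2 .$$

So the selections are pairwise independent, and the selected set is always good.

Next label the selected set by Lemma 1(b). For each resulting $i$, place a point at $\tau x_i+\xi_i$. The $\xi_i$ are independent, with a common smooth isotropic density supported in the disc of radius $\delta/2$.

Finally, keep a point of group $a$ at $y$ independently with probability $\lambda(y)/(\Lambda p_a)$. This is at most one because $\|y-\tau v_a\|<r$.

In both moment measures (4), the factors $p_a$ cancel. By Lemma 1(b), the law of the labels of two given selected sites does not depend on $\tau$. Integrating over $u$, each site contributes $\kappa\lambda/\Lambda$ to the FOIF. Each ordered pair of distinct sites contributes to $c$ the density of $\sigma(x_i-x_j)+\xi_i-\xi_j$, multiplied by $\kappa/\Lambda^2$. Counting sites and pairs gives the lemma. □

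### A.4 Homogeneous processes with the same PCF

Call a finite set *conforming* if its points can be written as $y_1,\dots,y_m$ with $\|y_l-\tau x_{i_l}\|\le\gamma$, for some $\tau$ and some pairwise compatible $i_1,\dots,i_m$. Subsets of conforming sets are conforming. By Lemma 1(a), the sites of a conforming set form a good set.

**Lemma 4.** *Let $\Psi$ have constant intensity $\rho$ and the PCF of Lemma 3 on a bounded Borel set $W$, and put $n=\Psi(W)$. In every realization one can delete $d$ points so that the rest are conforming and $nd\le X$, where $X$ is a random variable with*

$$\mathrm E X\le 30\rho|W|+30\rho^2|W|^2+3\rho^2|W|. \tag{6}$$

Note that this bound does not depend on $k$, $T$ or the template.

*Proof.* Say that two points *clash* if their distance is within $2\gamma$ of $\|x_i-x_j\|$ for some incompatible $i,j$, where $i=j$ is allowed. Let $u$ and $f$ count the ordered pairs of distinct points that are unlinked and that clash, respectively. We have $g=1$ on both kinds of pairs. Hence $\mathrm Eu\le\rho^2|W|^2$ and $\mathrm Ef\le\rho^2|W|/|I|$, so that

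$$X=30(n+u)+3|I|f$$

satisfies (6). We may assume $n>0$.

Draw five of the $n$ points uniformly with replacement. A point is not linked to itself, so two independent draws fail to be linked with probability $\pi=(n+u)/n^2$. If the five are not pairwise linked, delete all points. Otherwise delete the points that are not linked to all five. The expected number deleted is at most $10\pi n+5\pi n$. Some choice of the five therefore deletes $d_1$ points with

$$nd_1\le15(n+u).$$

By Lemma 2(b), each remaining point lies within $\gamma$ of some $\tau x_i$, with a common $\tau$. Assign it that index $i$. Now delete the $d_2\le f$ remaining points that belong to a clashing pair. Points with equal or incompatible indices clash, so the survivors are conforming and number at most $|I|$.

Let $m_i$ of the $d_2$ points have index $i$. Then $\sum_i m_i(m_i-1)\le f$, and so $d_2^2\le|I|\sum_i m_i^2\le2|I|f$. Since $n\le d_1+d_2+|I|$,

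$$nd_2\le nd_1+d_2^2+|I|d_2\le nd_1+3|I|f .$$

Thus $n(d_1+d_2)\le X$. □

## Appendix B: Proof of Theorem 1

Extend $\lambda$ by zero outside $D$, and fix an upper bound $\Lambda>b$. Let $H$ be the compact set obtained by removing from $D$ an open disc on which $\lambda\le b$. Then $\lambda\le b$ off $H$, and $|H|<|D|$.

No image $\tau H$ contains the interior of $D$, since it would then contain $D$. So for each $\tau$ some closed disc in $D$ has positive distance from $\tau H$, and this persists for nearby $\tau$. The isometries with $\operatorname{dist}(\tau H,D)\le1$ form a compact set. Hence there are discs $B_1,\dots,B_m\subset D$ and $r_0>0$ such that

$$\max_{1\le j\le m}\operatorname{dist}(B_j,\tau H)\ge r_0\quad\text{for every }\tau. \tag{7}$$

Put $B_0=D$. For an integer $q$, apply Appendix A with $r=1/q$, $T=q$ and the $k=q^4$ base points $q^{-1}\{0,\dots,q^2-1\}^2$. Let $\nu=q^2T/\Lambda$ and $\rho=b+\epsilon$. Suppose that, for infinitely many $q$, some process $\Psi$ on $D$ has intensity $\rho$ and the resulting PCF. We derive a contradiction as $q\to\infty$.

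*The counts are balanced.* The function $h_{ij}(x)=|B_i\cap(B_j+x)|$ is continuous, has compact support, and has integral $|B_i||B_j|$. Each vector of $q^{-1}\mathbb Z^2$ in a fixed bounded set equals $v_a-v_{a'}$ for $k\{1+o(1)\}$ pairs $(a,a')$. The template and $\zeta$ perturb these vectors by $O(1/q)$. By (5) and a Riemann sum approximation,

$$\int c(x)h_{ij}(x)\,dx=\nu\{|B_i||B_j|+o(1)\}.$$

Define $Y_j=\Psi(B_j)/(\nu\rho|B_j|)$. Since $\mathrm E\Psi(B_i)\Psi(B_j)=\rho^2\int ch_{ij}+O(1)$, we obtain

$$\nu\,\mathrm EY_0=1,\qquad \nu\,\mathrm EY_iY_j\to1,\qquad \nu\,\mathrm E(Y_0-Y_j)^2\to0. \tag{8}$$

*One count is small.* Consider a conforming set placed by an isometry $\tau'$, and let $\tau$ witness that its sites are good. If group $a$ has more than $t$ points, then $\tau v_a\notin Z$, so $\operatorname{dist}(\tau v_a,H)<r$. The points of such a group lie within $2r$ of $\tau'\tau^{-1}H$.

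For large $q$, (7) gives a disc $B_j$ that contains none of these points. At most $q^2\{|B_j|+o(1)\}$ groups can have points in $B_j$, and $t/T\to b/\Lambda$. So the set has at most $\nu|B_j|\{b+o(1)\}$ points in $B_j$, uniformly over conforming sets.

Lemma 4 with $W=D$ now gives $\min_{j\ge1}Y_j\le b/\rho+o(1)+Cd/\nu$, with $C$ independent of $q$. Consequently

$$Y_0^2\le\{b/\rho+o(1)\}Y_0+Y_0\sum_{j=1}^m|Y_0-Y_j|+C'X/\nu^2 .$$

Multiply by $\nu$ and take expectations. By (6), (8) and the Cauchy–Schwarz inequality, the limit is $1\le b/\rho$, which is false. So for large $q$ the level $b+\epsilon$ is not attainable, and by thinning no larger level is. □

## Appendix C: Proof of Theorem 2

Fix an upper bound $\Lambda>b$ for $\lambda$. Let $v_1,\dots,v_k$ be an $r$-net in the disc of radius $R$ about the origin. By hypothesis, every $\tau$ maps some $v_a$ into $Z$. Hence every good set has at most $t$ sites in at least one group.

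Apply Appendix A with $T=\lfloor K/k\rfloor$. Let $\Psi$ have the resulting PCF and constant intensity $\rho\in[b,2\Lambda]$. Below, all constants depend only on $b,\Lambda,r,R$.

Call two points *neighbours* if their distance is within $2\gamma$ of $\|x_i-x_j\|$ for some $i\ne j$. The pair $\{i,j\}$ is then unique. Call them *siblings* if, in addition, $i$ and $j$ belong to the same group. Neighbours are at distance at most $\ell=2R+2r$, and any two points of a conforming set are neighbours.

Restrict $\Psi$ to a large square $A$. Let $n^*$, $P^*$ and $S^*$ be the numbers of points, ordered neighbour pairs and ordered sibling pairs. By (5) and the choice of $\gamma$,

$$\frac{\mathrm En^*}{|A|}=\rho,\qquad \lim_{|A|\to\infty}\frac{\mathrm EP^*}{|A|}=\frac{\rho^2kT}{\Lambda}+O(1),\qquad \lim_{|A|\to\infty}\frac{\mathrm ES^*}{|A|}=\frac{\rho^2T}{\Lambda}+O(1). \tag{9}$$

*Splitting into conforming sets.* For $z\in\mathbb Z^2$ put

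$$W_z=\ell z+[0,3\ell]^2,\qquad W_z^+=\ell z+[-\ell,4\ell]^2.$$

For each $W_z$ that meets $A$, apply Lemma 4 to the original pattern in $A\cap W_z^+$, with bound $X_z$. Of the points that the lemma removes, delete those lying in $W_z$. All neighbours of such a point lie in $W_z^+$. So at most $L=2\sum_zX_z$ ordered neighbour pairs are lost in total, and $\mathrm EL=O(|A|)$ by (6).

The survivors in each $W_z$ are conforming, and every set of diameter at most $2\ell$ lies in some $W_z$. Two survivors with a common surviving neighbour are therefore neighbours. The survivors thus split into classes of mutual neighbours, with no neighbours in different classes. Each class has diameter at most $\ell$ and so is conforming.

*An inequality for each class.* Let a class have $n$ points, with $n_a$ in group $a$. It contains $P=n^2-n$ ordered neighbour pairs and $S=\sum_an_a^2-n$ ordered sibling pairs. Put

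$$V=\sum_a(n_a-n/k)^2\le S-P/k+n .$$

Some $n_a$ is at most $t$, so $n/k\le t+\sqrt V$. For $0<\varepsilon<1$ this gives

$$\frac{n^2}{k}\le tn+\frac{\varepsilon n^2}{k}+\frac{kV}{4\varepsilon},
\qquad\text{and hence}\qquad
(1-\varepsilon)\frac Pk\le tn+\frac{k}{4\varepsilon}\Big(S-\frac Pk+n\Big).$$

Summing over classes, we find

$$(1-\varepsilon)\frac{P^*-L}{k}\le tn^*+\frac{k}{4\varepsilon}\Big(S^*-\frac{P^*-L}{k}+n^*\Big).$$

Take expectations, divide by $|A|$ and use (9). The terms of order $T$ in the last bracket cancel, leaving

$$(1-\varepsilon)\frac{\rho^2T}{\Lambda}\le\rho\Big(\frac{Tb}{\Lambda}+2\Big)+O(1/\varepsilon).$$

With $\varepsilon=T^{-1/2}$ we get $\rho(\rho-b)=O(T^{-1/2})$, that is, $\rho\le b+CK^{-1/2}$. For large $K$ this excludes $\rho=2\Lambda$, and by thinning it excludes all larger intensities too. □

## Appendix D: Proof of Theorem 3

By (4), $c\ge0$ and $\int c(x-y)\lambda(y)\,dy\le K-1$ for almost all $x$. Hence $\int c\le(K-1)/b<\infty$.

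*Step 2 is feasible.* Put $p=(b+\eta)/b'$. Two Bernoulli$(p)$ variables can be given any covariance in $[-\min(p,1-p)^2,0]$.

Suppose a cluster has $m\ge2$ events in $E$. Match them uniformly at random, leaving one over if $m$ is odd, and make decisions independently across the matched pairs and the leftover event. Two given events are matched with probability at least $1/K$. Averaging over the matching, any common covariance in $[-\min(p,1-p)^2/K,0]$ can be attained. Now $p\ge b/b'$ and $1-p\ge(b'-b)/(2b')$, so $-(\eta/b')^2$ lies in this interval.

Let $Q'$ be the cluster measure after Step 2. Two events of a cluster that lie in $E$ are both kept with probability $(b^2+2b\eta)/b'^2$. Checking the three possible positions of a pair, we see that the two densities in (4) for $Q'$ are

$$b+\eta1_E(x)\qquad\text{and}\qquad\big[b^2+b\eta\{1_E(x)+1_E(y)\}\big]\,c(x-y). \tag{10}$$

Both are affine in $1_E$.

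*Step 3.* Let $Q_n$ be the average over $u\in A_n$ of $Q'$ translated by $-u$. Its densities are given by (10) with $1_E(x)$ replaced by $|E\cap(A_n+x)|/|A_n|$. This ratio tends to $\theta$ for every $x$.

For a bounded set $B$, the clusters meeting $B$ have $Q_n$-mass at most $b'|B|$. Those that also have diameter above $2L$ have mass at most $b'^2|B|\int_{\|x\|>L}c$, which tends to zero uniformly in $n$ as $L\to\infty$. Cluster sizes are bounded by $K$. So a subsequence of $Q_n$ converges vaguely to a measure $\bar Q$, and both moment measures in (4) converge with it.

On clusters meeting $B$, the measure $Q_n$ and its translate by $v$ differ by a mass of at most $b'|B|\,|A_n\triangle(A_n+v)|/|A_n|$, which tends to zero. Thus $\bar Q$ is translation invariant. Its densities are $b+\eta\theta$ and $(b^2+2b\eta\theta)c(x-y)$.

Multiply $\bar Q$ by $(b^2+2b\eta\theta)/(b+\eta\theta)^2$. The densities become $\rho$ and $\rho^2c(x-y)$, where

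$$\rho=\frac{b^2+2b\eta\theta}{b+\eta\theta}=b+\frac{b\eta\theta}{b+\eta\theta}.$$

By (4), the associated Poisson cluster process is the one required. The final inequality in the theorem holds because $\eta\theta\le b$. □

## Appendix E: Proof of Theorem 4

(a) Let $U$ be uniform on a period cell and independent of $N$, and put

$$M=\sum_{x\in N}\frac{\delta_{x-U}}{\lambda(x)}.$$

Given $U$, its mean is Lebesgue measure. Its second moment measure has density $g(x-y)$ off the diagonal and density $1/\lambda(x+U)$ along it. Averaging over $U$ turns the latter into $1/\lambda_H$.

(b) Fix $\rho_1\in(\lambda_H,\rho)$, and set

$$\lambda^+(x)=\sup_y\{\lambda(y)-L\|x-y\|\}+Lr.$$

This function is continuous and periodic, and $\lambda(y)\le\lambda^+(x)$ whenever $\|x-y\|\le r$. Since $\lambda$ is continuous almost everywhere, the harmonic mean of $\lambda^+$ is below $\rho_1$ if $L$ is large and $r$ is then small.

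For an even integer $q$, let $v_1,\dots,v_k$ be the points of $q^{-1}\{0,\dots,q^2-1\}^2$, and put $w_a(u)=1/\lambda^+(u+v_a)$. Fix $q$ so large that

$$\min_u\frac1k\sum_aw_a(u)>\frac1{\rho_1}. \tag{11}$$

For $\omega=(\pi q,0)$, the numbers $s_a=e^{i\omega\cdot v_a}$ equal $\pm1$ and sum to zero. Let $\Pi=ss'/k$ and $W_u=\operatorname{diag}\{w_a(u)\}$, and define

$$G=J(I_k-\Pi)-\Pi/\rho_1,$$

where $I_k$ is the identity matrix. By (11), $W_u+G$ is positive in the direction $s$, uniformly in $u$. It is therefore uniformly positive definite if the constant $J$ is large.

For large $m$ there is a bounded, nonnegative integer vector $(n_1,\dots,n_k)$ with means $m/w_a(u)$ and covariance matrix

$$\Sigma_u=mW_u^{-1}(W_u+G)W_u^{-1}.$$

To obtain it, add $(\Sigma_u-I_k/4)^{1/2}$ times a vector of independent random signs to the vector of means. The perturbation is $O(\sqrt m)$, so all coordinates exceed $2$ for large $m$. Write a coordinate as $j+f$, with $j$ an integer and $|f|\le1/2$. Replace it, independently of the others, by $j-1$, $j$ or $j+1$ with probabilities

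$$\tfrac12(\tfrac12-f)^2,\qquad \tfrac34-f^2,\qquad \tfrac12(\tfrac12+f)^2.$$

This rounding is unbiased and has variance exactly $1/4$.

Now take parents $u$ from a Poisson process of intensity $1/(km)$. For each $a$, place $n_a$ points at $u+v_a+\xi$, using independent copies of a displacement $\xi$ with a smooth density supported within radius $r$. Keep such a point at $y$ with probability $\lambda(y)w_a(u)$. We have

$$w_a\mathrm En_a=m,\qquad w_aw_{a'}\mathrm E\big(n_an_{a'}-1\{a=a'\}n_a\big)=m^2+mG_{aa'},$$

and neither expression depends on $u$. By (4), the process is SORWS with FOIF $\lambda$. The Fourier transform of $c$ at $\omega$ is

$$\hat c(\omega)=\frac{|\mathrm Ee^{i\omega\cdot\xi}|^2}{km}\sum_{a,a'}s_as_{a'}(m^2+mG_{aa'})=-\frac{|\mathrm Ee^{i\omega\cdot\xi}|^2}{\rho_1}.$$

This is below $-1/\rho$ when $\xi$ is sufficiently concentrated.

Suppose a weighted version at level $\rho$ existed. Apply (2) to $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ restricted to a growing square, add the results and divide by the area. The limit gives $\hat c(\omega)+1/\rho\ge0$, a contradiction.

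(c) Take $M$ from (a). Given $M$, draw independent nonnegative integers $Y_z$ with means $\rho M(B_z)$. Unbiased rounding to the adjacent integers has expected conditional variance at most $1/4$. Poisson sampling has expected conditional variance $\rho A$. Since $A\lambda_H\ge1$, the number

$$v=\rho A-\frac{\rho^2A}{\lambda_H}=\frac{\rho}{2\lambda_H}$$

lies in $[1/4,\rho A]$. So in each square some mixture of the two rules has expected conditional variance $v$. Then $\mathrm EY_z=\rho A$ and

$$\operatorname{Cov}(Y_z,Y_{z'})=\rho^2\int_{B_z}\int_{B_{z'}}c(x-y)\,dx\,dy+\rho A\,1\{z=z'\}.$$

Placing $Y_z$ independent uniform points in each $B_z$ gives the required process. □
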